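# Analyzing the (1, λ) Evolution Strategy on a Manifold of Minimizers via Diffusion Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what the $(1,\lambda)$ evolution strategy does after it reaches a set of equally good minimizers. The set is a compact smooth manifold of local minimizers, the Hessian is nondegenerate in the normal directions, and the mutations are isotropic Gaussian with deterministic strength. As a constant strength $\sigma$ and the initial distance to the manifold tend to zero, the iterates converge on the time scale $\sigma^{-2}$ to a Brownian motion on the manifold with drift $-\frac12\sum_i\theta_i\nabla\log\alpha_i$. The $\alpha_i$ are the nonzero Hessian eigenvalues, and the weights $\theta_i$ lie in $(0,1)$. In codimension one the stationary density is proportional to $\alpha^{-\theta}$ with $\theta>2/\pi$, whereas a Gibbs sampler has exponent $1/2$. In higher codimension the limit can be irreversible: for each $\lambda\ge4$ there is an objective on $\mathbb R^3$ for which it rotates around a circle of minimizers at nonzero mean speed. For slowly decreasing strengths $\sigma_n$, almost every run that approaches the manifold converges if $\sum\sigma_n^2<\infty$. Otherwise its weighted occupation measure converges to the stationary law.

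**Keywords**

Evolution strategy, stochastic approximation, diffusion approximation, manifold of minimizers, flat minima.

## 1. Introduction

This work concerns the motion of the $(1,\lambda)$ evolution strategy along a valley of minimizers. We obtain a weak limit for constant step sizes and with-probability-1 (w.p.1) results for decreasing ones.

Yin, Rudolph, and Schwefel (1995) wrote the strategy as a stochastic approximation algorithm and associated an ordinary differential equation with it. Under square summable gains and a Liapunov condition, their Theorem 5.1 states that the distance from the iterates to the set of equilibria tends to zero. It identifies a limit when that set is a single point. Later analyses, such as Akimoto, Auger, and Hansen (2012) and Gissler (2026), also aim at convergence to a minimizer. When the problem has redundant parameters, however, the minimizers typically form a manifold, and the differential equation is at rest on all of it. Does the strategy prefer some of these minimizers to others, and by what law?

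We show that selection produces a second, slower motion, which is a diffusion on the manifold. Its drift is a positive combination of the directions in which the logarithms of the Hessian eigenvalues decrease. The weights are determined by the same strategy run on a quadratic function. For any fixed Hessian they tend to $1$ as $\lambda\to\infty$. For any fixed $\lambda$ and large codimension, most of them are close to $1/2$, the value for a Gibbs sampler. Their dependence on the eigenvalue ratios can create a permanent circulation, although the objective is constant along the valley.

The closest earlier results concern gradient methods. Katzenberger (1991) found the limit of a noisy process forced onto a manifold by a large smooth drift. Li, Wang, and Arora (2022) and Shalova, Schlichting, and Peletier (2024) applied his theorem to noisy gradient descent. Arora, Li, and Panigrahi (2022) showed that normalized gradient descent reduces the largest Hessian eigenvalue. Beskos, Roberts, Thiery, and Pillai (2018) proved a diffusion limit for the Metropolis algorithm on an affine ridge, where the invariant law is known in advance.

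Among derivative-free methods, Zhang et al. (2025) proved that the two-point gradient estimator, which uses function values, favors a small Hessian trace on smooth convex problems. Hoy, Wang, and Pan (2026) analyzed the random walk of an evolution strategy along the flat directions of a quadratic. A preference for robust points of a neutral set is also familiar in population genetics (van Nimwegen, Crutchfield, & Huynen, 1999). We know of no earlier limit theorem for the motion of a rank-based strategy along a curved valley or one of varying width.

Katzenberger's theorem does not cover our case. Selection is discontinuous, and the distance to the valley stays of the order of a single mutation. The resulting drift also differs from the one his formula suggests. We keep his idea of test functions that are constant along gradient lines, and we use the perturbed test functions and direct averaging of Kushner (1984). The additional ingredient is an integration by parts along the level sets of the objective, from which the selection rule drops out.

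Section 2 fixes the setting. Section 3 proves the diffusion limit. Section 4 studies the weights, the stationary law, and the circulation. Section 5 treats decreasing step sizes, and Section 6 lists what remains open. An appendix proves a monotonicity lemma.

## 2. Problem Setup

### 2.1 The Algorithm

Let $\lambda\ge2$, and let $z_n(i)$, for $n\ge0$ and $1\le i\le\lambda$, be independent $N(0,I_d)$ vectors. We write $\varphi$ for the standard normal density. Let $\xi_n$ be the vector $z_n(i)$ that minimizes $f(x_n+\sigma_nz_n(i))$, with ties resolved by the smallest index. The algorithm is

$$x_{n+1}=x_n+\sigma_n\xi_n. \tag{1}$$

This is Equation 3 of Yin et al. (1995), with a deterministic strength $\sigma_n$. We do not use their gradient-dependent choice of strength.

Let $E_n$ denote conditional expectation given the mutations before generation $n$, and put $M_n=\max_i|z_n(i)|$. Given $x_n=x$, the vector $\xi_n$ has density

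$$\varphi(z)\,U(f(x+\sigma_nz)),\qquad U(t)=\sum_{i=1}^\lambda P(F>t)^{i-1}P(F\ge t)^{\lambda-i}, \tag{2}$$

where $F=f(x+\sigma_nz_n(1))$. The function $U$ is nonincreasing and takes values in $[0,\lambda]$.

We call $\{\sigma_n\}$ an *$\varepsilon$-schedule* if $0<\sigma_0\le\varepsilon$ and $0\le1/\sigma_{n+1}-1/\sigma_n\le\varepsilon$ for all $n$. A constant $\sigma\le\varepsilon$ is an example. Every tail of an $\varepsilon$-schedule is again an $\varepsilon$-schedule.

### 2.2 An Assumption

**(A)** The function $f:\mathbb R^d\to\mathbb R$ is Borel. The set $\Gamma$ is a compact connected smooth submanifold without boundary, of codimension $m$ with $1\le m<d$. The function $f$ is $C^\infty$ near $\Gamma$, and each $p\in\Gamma$ is a local minimizer at which $\nabla^2f(p)$ has rank $m$.

Normalize $f=0$ on $\Gamma$. Let $\mathcal T_p$ and $\mathcal N_p$ be the tangent and normal spaces. The Hessian vanishes on $\mathcal T_p$, and its restriction $A(p)$ to $\mathcal N_p$ is positive definite.

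Let $\rho(x)$ be the distance from $x$ to $\Gamma$. Fix $\delta>0$ such that $\{\rho<4\delta\}$ is a tubular neighborhood on which $f$ is smooth with bounded derivatives up to third order, $f\asymp\rho^2$, and $|\nabla f|\asymp\rho$. Points of this neighborhood are written $p+y$ with $p\in\Gamma$ and $y\in\mathcal N_p$. Put

$$\tau=\min\{n:\rho(x_n)>\delta\}.$$

The positive constants $K$ and $c$ may change from line to line. They may depend on $f$, $\lambda$, and a test function, but not on $n$, the schedule, or the starting point.

REMARK: A convex function has no valley of this kind, so we do not assume convexity. Since only ranks are used, our results also describe the strategy on any strictly increasing transformation of $f$, including the sharp ridge $\operatorname{sign}(f)\sqrt{|f|}$.

### 2.3 The Quadratic Model

Let $A$ be a positive definite $m\times m$ matrix. The *quadratic model* is the strategy on $\mathbb R^m$ with strength $1$ and objective $q(y)=y\cdot Ay$. We write it as $Y_{n+1}=Y_n+\eta_n$. It will describe the normal displacement of $x_n$, measured in units of $\sigma_n$.

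## 3. Convergence to a Diffusion

### 3.1 Stability in the Normal Directions

We begin with an exponential drift estimate of the type introduced by Hajek (1982).

LEMMA 3.1: *Under (A), there are a function $W\asymp\rho$ and constants $\varepsilon_0,\beta>0$ and $\kappa<1$ such that, for every $\varepsilon_0$-schedule, $V_n=\exp(\beta W(x_n)/\sigma_n)$ satisfies*

$$E_nV_{n+1}\le\kappa V_n+K\quad\text{on }\{\rho(x_n)\le\delta\}. \tag{3}$$

*Consequently,*

$$E[V_n;\tau\ge n]\le\kappa^nV_0+K. \tag{4}$$

PROOF: Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ on $\{\rho\le2\delta\}$ and to $0$ on $\{\rho\ge3\delta\}$. Put $W=\chi\sqrt f+(1-\chi)\rho$. This function is globally Lipschitz. On $\{0<\rho\le2\delta\}$ it satisfies $|\nabla W|\ge c$ and $|\nabla^2W|\le K/\rho$.

Put $D=(W(x_{n+1})-W(x_n))/\sigma_n$, so that $|D|\le KM_n$. If $\rho=\rho(x_n)\in(0,\delta]$, then

$$D\le\min_i\nabla W(x_n)\cdot z_n(i)+KM_n^2\sigma_n/\rho .$$

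Indeed, when $\sigma_nM_n\le\rho/2$, the selected offspring minimizes $W=\sqrt f$, and Taylor's formula applies. Otherwise $M_n\le2M_n^2\sigma_n/\rho$, and the Lipschitz bound suffices. The minimum of $\lambda\ge2$ independent standard normal variables has negative mean. Hence there is an $R$ such that $E_nD\le-c$ whenever $R\sigma_n\le\rho\le\delta$.

Next,

$$\frac{W(x_{n+1})}{\sigma_{n+1}}-\frac{W(x_n)}{\sigma_n}\le\tilde D:=D+K\varepsilon_0(1+M_n).$$

For small $\varepsilon_0$ and $\rho\ge R\sigma_n$, we still have $E_n\tilde D\le-c$. Since $|\tilde D|\le K(1+M_n)$, it follows that $E_ne^{\beta\tilde D}\le1-c\beta+K\beta^2<1$ for small $\beta$. If $\rho<R\sigma_n$, then $E_nV_{n+1}\le K$. This proves (3), and iteration gives (4). □

LEMMA 3.2: *Let $A$ range over a compact set of positive definite matrices. The quadratic model has a unique invariant law $\nu_A$. It has a density, and $\int e^{c|y|}d\nu_A\le K$ with constants independent of $A$ and $\lambda$. The stationary second moment $C(A)=E\eta_0\eta_0^\top$ is continuous in $A$. For fixed $\lambda$ there is a $\kappa_1<1$ such that, for every $R$ and uniformly in $A$,*

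$$|E[\eta_n\eta_n^\top\mid Y_0=y]-C(A)|\le K_R\kappa_1^n\qquad(|y|\le R). \tag{5}$$

PROOF: With $W=\sqrt q$, the preceding proof gives

$$E[e^{\beta W(Y_1)}\mid Y_0=y]\le\kappa e^{\beta W(y)}+K\quad\text{for all }y.$$

Additional offspring can only decrease $W(Y_1)$, so the constants for $\lambda=2$ serve for every $\lambda$. By (2), for $y$ in a bounded set, the transition density is bounded below on the unit ball, uniformly in $A$.

Harris' theorem (Hairer & Mattingly, 2011) states that these drift and minorization conditions imply a unique invariant law and geometric convergence in total variation. The bound is proportional to the Liapunov function at the starting point, with constants depending only on those in the two conditions. Apply it to the bounded function $y\mapsto E[\eta_0\eta_0^\top\mid Y_0=y]$ to obtain (5). The drift inequality gives the moment bound.

Ties have probability zero, so $E[\eta_n\eta_n^\top\mid Y_0=0]$ is continuous in $A$ by dominated convergence. By (5), $C(A)$ is a uniform limit of these functions. □

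### 3.2 The Limit Process

Uniqueness of $\nu_A$ implies $C(tA)=C(A)$ for $t>0$ and $C(OAO^\top)=OC(A)O^\top$ for orthogonal $O$. Thus $C(A)$ acts as a scalar on each eigenspace of $A$. Let $e_1,\dots,e_m$ be orthonormal eigenvectors of $A$ with eigenvalues $\alpha_i$, and define

$$v_i=e_i\cdot C(A)e_i,\qquad\theta_i=1-\frac{v_i}2,\qquad\Theta=I-\frac12C(A).$$

The weights $\theta_i$ depend only on $\lambda$ and the ratios of the eigenvalues. Taking $A=A(p)$, define a tangent vector field $b$ and an operator $L$ on $\Gamma$ by

$$b(p)\cdot e=-\frac12\sum_{i=1}^m\theta_i\frac{\nabla^3f(p)[e,e_i,e_i]}{\alpha_i}\quad(e\in\mathcal T_p),\qquad L=\frac12\Delta_\Gamma+b\cdot\nabla_\Gamma . \tag{6}$$

The sum is the trace on $\mathcal N_p$ of $\Theta A^{-1}\nabla^3f(p)[e]$, so $b$ is continuous. Where the eigenvalues are simple,

$$b=-\frac12\sum_i\theta_i\nabla_\Gamma\log\alpha_i .$$

If all the weights equal $\theta$, then $b=-\frac\theta2\nabla_\Gamma\log\det A$, whatever the multiplicities.

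By Girsanov's theorem, the martingale problem for $L$ is well posed, and its transition laws are equivalent to the volume on $\Gamma$. The diffusion therefore has a unique invariant probability $\mu$, which has full support. By Echeverría's theorem (Ethier & Kurtz, 1986, Theorem 4.9.17), $\mu$ is the only probability on $\Gamma$ satisfying

$$\int Lg\,d\mu=0\quad\text{for all }g\in C^\infty(\Gamma). \tag{7}$$

THEOREM 3.3: *Assume (A). Let $\sigma_n\equiv\sigma$, and suppose that the starting points satisfy $x_0^\sigma\to p_0\in\Gamma$ as $\sigma\to0$. Then $x^\sigma(t)=x_{\lfloor t/\sigma^2\rfloor}$ converges weakly in the Skorokhod space $D^d[0,\infty)$ to the diffusion on $\Gamma$ with generator $L$ and initial point $p_0$.*

REMARK: Inserting the second moment of the selected mutation into Katzenberger's formula for noisy gradient descent would give the weights $v_i/2$. The true weights are $1-v_i/2$. Thus smaller steps across the valley go together with a stronger drift along it.

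The proof uses two more lemmas. The first is the central computation.

LEMMA 3.4: *For every $g\in C^\infty(\Gamma)$ there is an extension $\psi\in C_c^\infty(\mathbb R^d)$ such that, whenever $\sigma_n\le1$,*

$$\Big|E_n\psi(x_{n+1})-\psi(x_n)-\sigma_n^2\operatorname{tr}\big[\nabla^2\psi(x_n)(I-\tfrac12E_n\xi_n\xi_n^\top)\big]\Big|\le K\sigma_n\big(\rho(x_n)^2+\sigma_n^2\big). \tag{8}$$

*Moreover, if $P_p$ is the projection onto $\mathcal T_p$ and $\Theta$ is extended by zero on $\mathcal T_p$, then*

$$\operatorname{tr}\big[\nabla^2\psi(p)(\tfrac12P_p+\Theta)\big]=Lg(p)\qquad(p\in\Gamma). \tag{9}$$

PROOF: *Step 1 (the extension).* Put $\psi_0(p+y)=g(p)$. At $p$, its gradient is $\nabla_\Gamma g\in\mathcal T_p$, and its Hessian vanishes on $\mathcal N_p\times\mathcal N_p$. Taylor's formula in $y$ gives

$$(\nabla\psi_0\cdot\nabla f)(p+y)=\tfrac12\nabla^3f(p)[\nabla_\Gamma g,y,y]+O(|y|^3).$$

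Let $B(p)$ be the symmetric operator on $\mathcal N_p$ that solves

$$AB+BA=-\nabla^3f(p)[\nabla_\Gamma g]\big|_{\mathcal N_p\times\mathcal N_p}.$$

It is unique and smooth in $p$ because $A$ is positive definite. With $\chi$ as in Lemma 3.1, set

$$\psi(p+y)=\chi(p+y)\big[g(p)+\tfrac12y\cdot B(p)y\big],$$

and set $\psi=0$ outside the tubular neighborhood. Near $\Gamma$, the quadratic term has gradient $By+O(|y|^2)$, while $\nabla f=Ay+O(|y|^2)$. The second-order terms therefore cancel, and $h=\nabla\psi\cdot\nabla f$ is $O(\rho^3)$. Since $h$ is smooth, $\nabla h=O(\rho^2)$.

The gradient $\nabla\psi(p)$ is tangent, so $\operatorname{tr}[\nabla^2\psi(p)P_p]=\Delta_\Gamma g(p)$. The normal block of $\nabla^2\psi(p)$ is $B$, and $e_i\cdot Be_i=-\nabla^3f(p)[\nabla_\Gamma g,e_i,e_i]/(2\alpha_i)$. This proves (9).

*Step 2 (integration by parts along level sets).* Put $S=h\nabla f/|\nabla f|^2$ on $\{0<\rho<4\delta\}$ and $S=0$ elsewhere. Then $S$ is $C^1$, with $|S|\le K\rho^2$ and $|\nabla S|\le K\rho$. The field $X=\nabla\psi-S$ is supported in $\{\rho\le3\delta\}$ and satisfies $X\cdot\nabla f=0$ there.

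Write $x=x_n$, $x'=x_{n+1}$, $\sigma=\sigma_n$, and $\xi=\xi_n$. For every smooth function $U$, the divergence theorem gives

$$\int U(f(w))\operatorname{div}\Big[X(w)\,\varphi\Big(\frac{w-x}\sigma\Big)\Big]dw=0.$$

This says that the image under $f$ of a finite signed measure is zero. The identity therefore holds for all bounded Borel $U$. Taking $U$ from (2), we obtain

$$E_n[\xi\cdot X(x')]=\sigma E_n\operatorname{div}X(x'). \tag{10}$$

*Step 3 (expansion at the offspring).* We have

$$\psi(x')-\psi(x)=\sigma\xi\cdot\nabla\psi(x')-\tfrac12\sigma^2\xi\cdot\nabla^2\psi(x)\xi+O(\sigma^3M_n^3).$$

By (10), the first term on the right has conditional mean

$$\sigma^2E_n\Delta\psi(x')-\sigma^2E_n\operatorname{div}S(x')+\sigma E_n[\xi\cdot S(x')].$$

Since $\rho(x')\le\rho(x)+\sigma M_n$, this equals $\sigma^2\Delta\psi(x)+O(\sigma(\rho(x)^2+\sigma^2))$. Inequality 8 follows. □

Let $\ell$ be a bounded continuous extension of $Lg$ to $\mathbb R^d$. For a block length $N$, put

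$$\Lambda_n=\psi(x_{n+N})-\psi(x_n)-\sum_{j=n}^{n+N-1}\sigma_j^2\ell(x_j).$$

LEMMA 3.5: *For every $\gamma>0$ there are $N$ and $\varepsilon\in(0,\varepsilon_0]$ such that, for every $\varepsilon$-schedule and every $n$,*

$$|E_n\Lambda_n|\le\gamma N\sigma_n^2\big(1+\rho(x_n)^2/\sigma_n^2\big). \tag{11}$$

PROOF: By the Markov property we may take $n=0$. Put $u=\rho(x_0)/\sigma_0$ and

$$\Xi_j=\operatorname{tr}\big[\nabla^2\psi(x_j)(I-\tfrac12\xi_j\xi_j^\top)\big]-\ell(x_j).$$

For $j<N$ we have $E\rho(x_j)^2\le K\sigma_0^2(u^2+N^2)$. Hence (8) gives

$$\frac{|E\Lambda_0|}{N\sigma_0^2}\le\frac1N\sum_{j<N}|E\Xi_j|+K\varepsilon(u^2+N^2). \tag{12}$$

Since $|E\Xi_j|\le K$, there is an $R$ such that the average in (12) is at most $\gamma u^2/2$ whenever $u>R$.

For $u\le R$, consider any sequence of schedules and starting points with $\varepsilon\to0$. Write $x_0=\tilde p+\sigma_0\tilde y$, and pass to a subsequence along which $(\tilde p,\tilde y)\to(p,y)$. Then $\sigma_j/\sigma_0\to1$ for each $j$, and

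$$2\sigma_0^{-2}f(\tilde p+\sigma_0w)\to w\cdot\nabla^2f(p)w$$

locally uniformly in $w$. Use the same mutations for all these runs. The limiting quadratic has no ties w.p.1. By induction on $j$, the index selected in generation $j$ eventually agrees with the one selected by the quadratic model for $A(p)$, started at $y$ and driven by the normal components of the mutations.

The tangential components play no part in that selection. Dominated convergence therefore gives

$$E\xi_j\xi_j^\top\to P_p+E[\eta_j\eta_j^\top\mid Y_0=y].$$

Also $x_j\to p$. By (5) and (9), $\limsup_{\varepsilon\to0}|E\Xi_j|\le K_R\kappa_1^j$, uniformly over schedules and over $u\le R$.

Choose $N$ such that $\sum_jK_R\kappa_1^j<\gamma N/2$. Then choose $\varepsilon$ so small that the average in (12) is at most $\gamma/2$ for $u\le R$, and the last term is at most $\gamma(1+u^2)/2$. □

PROOF OF THEOREM 3.3: Fix a time horizon $T$.

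*Step 1 (confinement).* Take $n_0=\lceil K\rho(x_0)/\sigma\rceil$ with $K$ large enough that $\kappa^{n_0}V_0\le1$. The first $n_0$ generations occupy time $n_0\sigma^2\to0$, and their total path length has mean at most $K\sigma n_0\to0$. They do not affect the limit. For $n\ge n_0$, (4) gives $E[V_n;\tau\ge n]\le K$. Thus, for $0<r\le\delta$,

$$P\Big(\max_{n\le T/\sigma^2}\rho(x_n)>r\Big)\le o(1)+K(1+T\sigma^{-2})e^{-cr/\sigma}\to0. \tag{13}$$

*Step 2 (tightness).* Apply Lemma 3.4 to the $d$ coordinate functions on $\Gamma$. This gives a map $\Psi$ with $|\Psi(x)-x|\le K\rho(x)$. For $n\ge n_0$, the increments of $\Psi(x_{n\wedge\tau})$ have $L^4$ norm at most $K\sigma$. By (8) and Step 1, their conditional means have $L^4$ norm at most $K\sigma^2$. The inequalities of Burkholder and Minkowski give

$$E|\Psi(x_{n'\wedge\tau})-\Psi(x_{n\wedge\tau})|^4\le K(s^2+s^4),\qquad s=\sigma^2|n'-n|,\quad n,n'\ge n_0.$$

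By Kolmogorov's criterion and (13), the family $\{x^\sigma(\cdot)\}$ is tight. Every limit $x(\cdot)$ is continuous, stays in $\Gamma$, and starts at $p_0$.

*Step 3 (identification of the limit).* Fix $g$, $\gamma$, and $0<t<t'\le T$. Let $G$ be a continuous function, bounded by $1$, of finitely many values of $x^\sigma(\cdot)$ up to time $t$. Divide the generations between $t/\sigma^2$ and $t'/\sigma^2$ into blocks of length $N$, with starting indices $n_j$. By (11) and Step 1, for small $\sigma$,

$$\Big|E\Big[G\sum_jI_{\{\tau>n_j\}}\Lambda_{n_j}\Big]\Big|\le K\gamma T.$$

The sum is bounded, with or without the indicators, because its $\psi$ terms telescope. By (13), we may remove the indicators at a cost $o(1)$. An incomplete last block contributes $O(N\sigma)$. Letting $\sigma\to0$ along a convergent subsequence, and then $\gamma\to0$, yields

$$E\Big[G\Big(g(x(t'))-g(x(t))-\int_t^{t'}Lg(x(s))\,ds\Big)\Big]=0.$$

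The case $t=0$ follows by continuity. Hence $x(\cdot)$ solves the martingale problem for $L$, which has a unique solution. □

## 4. Further Asymptotic Results

### 4.1 The Weights and the Stationary Law

THEOREM 4.1: *For all $m\ge1$, $\lambda\ge2$, and positive definite $A$, the following hold.*

1. *$0<\theta_i<1$ for every $i$.*
2. *$\sum_{i=1}^m(\theta_i-\frac12)^2\le2\log\lambda$.*
3. *As $\lambda\to\infty$, $\theta_i\to1$ uniformly on compact sets of positive definite matrices.*
4. *If $A$ is a multiple of the identity, the common weight $\theta$ satisfies*
$$1-v_*<\theta\le1-\frac{v_*}2,\qquad v_*=\frac1mE\min_{i\le\lambda}|z(i)|^2,$$
*where the $z(i)$ are independent $N(0,I_m)$ vectors. In particular, $\theta>2/\pi$ if $m=1$, and $\theta>1-1/\lambda$ if $m=2$.*

REMARK: The bound in Part 2 depends on neither the dimension nor the condition number. At most $2r^{-2}\log\lambda$ weights can differ from $1/2$ by more than $r$.

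PROOF OF THEOREM 4.1: Take $A$ diagonal and the model stationary, and write $\eta=\eta_0$.

*Part 1.* Clearly $v_i>0$, so $\theta_i<1$. Expanding $EY_{1,i}^2=E(Y_{1,i}-\eta_i)^2$ gives $v_i=2E[\eta_iY_{1,i}]$. Thus $\theta_i=1-E[\eta_iY_{1,i}]$.

Given $Y_0=y$, the density of $Y_1$ is $\varphi(w-y)U(q(w))$, where $U$ decreases continuously from $\lambda$ to $0$. Write $U(t)=\int_t^\infty(-dU)$ and apply the divergence theorem on each ellipsoid $\{q\le t\}$. This gives

$$\begin{aligned}1-E[\eta_iY_{1,i}\mid Y_0=y]&=\int U(q(w))\,\partial_i[w_i\varphi(w-y)]\,dw\\&=\int_0^\infty\Big(\int_{\{q=t\}}\frac{\alpha_iw_i^2}{|Aw|}\varphi(w-y)\,dS(w)\Big)(-dU(t))>0,\end{aligned} \tag{14}$$

where $dS$ is surface measure. Averaging over $y$ shows that $\theta_i>0$.

*Part 2.* By (2), the law of $\eta$ has density at most $\lambda$ with respect to $N(0,I_m)$. Its relative entropy is therefore at most $\log\lambda$. Among laws with coordinate second moments $v_i$, the centered product Gaussian minimizes this relative entropy. Hence

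$$\frac12\sum_i(v_i-1-\log v_i)\le\log\lambda .$$

By Part 1, $0<v_i<2$, and on this interval $v-1-\log v\ge(v-1)^2/4$. Since $\theta_i-\frac12=(1-v_i)/2$, the claim follows.

*Part 3.* For $|y|\le R$, each offspring has probability at least $c(r,R)>0$ of landing in $\{q\le r\}$. Thus

$$P(q(Y_1)>r)\le P(|Y_0|>R)+(1-c(r,R))^\lambda .$$

The moment bound of Lemma 3.2 is uniform in $\lambda$, so $E|Y_1|^2\to0$. Finally, $\sum_iv_i=E|Y_1-Y_0|^2\le4E|Y_1|^2$.

*Part 4.* The upper bound follows from $|\eta|\ge\min_i|z(i)|$. For the lower bound, take $A=I$, and let $F_s$ be the distribution function of $|y+z(1)|$ when $|y|=s$. We need the following fact, which is proved in the appendix.

LEMMA 4.2: *For fixed $t\in(0,1)$, let $r=F_s^{-1}(t)$. Then $rF_s'(r)$ is strictly increasing in $s\ge0$.*

As a function of the radius, $U$ equals $\lambda(1-F_s(r))^{\lambda-1}$. Summing (14) over $i$ therefore gives $m\theta=EJ(|Y_0|)$, where

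$$J(s)=\lambda(\lambda-1)\int_0^1(1-t)^{\lambda-2}\,\big[rF_s'(r)\big]_{r=F_s^{-1}(t)}\,dt .$$

By Lemma 4.2, $J(s)>J(0)$ for $s>0$. When $Y_0=0$ we have $Y_1=\eta$, so the left side of (14) gives $J(0)=m(1-v_*)$. Since $Y_0\ne0$ w.p.1, we conclude that $\theta>1-v_*$.

For $m=1$, $v_*$ is at most its value $1-2/\pi$ at $\lambda=2$. For $m=2$, the variables $|z(i)|^2$ are exponential with mean $2$, so $v_*=1/\lambda$. □

COROLLARY 4.3: *Assume (A).*

1. *If $A(p)$ is a multiple of the identity at every $p$, as it is when $m=1$, then $\mu$ has density proportional to $(\det A)^{-\theta}$, with $\theta$ as in Part 4 of Theorem 4.1.*
2. *Without this restriction, $\mu$ converges weakly as $\lambda\to\infty$ to the probability with density proportional to $(\det A)^{-1}$.*

PROOF: If $b=-\frac\theta2\nabla_\Gamma\log\det A$, integration by parts shows that the density proportional to $(\det A)^{-\theta}$ satisfies (7). This proves Part 1. As $\lambda\to\infty$, Theorem 4.1 gives $b\to-\frac12\nabla_\Gamma\log\det A$ uniformly. Every weak limit of $\mu$ satisfies (7) for this limiting drift, and that determines it. □

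REMARK: The Gibbs measure proportional to $e^{-f/T}$, restricted to a small neighborhood of $\Gamma$, tends as $T\to0$ to the law with density proportional to $(\det A)^{-1/2}$ (Hwang, 1980). In codimension one, the strategy thus favors flat minima more strongly than a Gibbs sampler for every $\lambda\ge2$. As $\lambda\to\infty$, its density becomes proportional to the square of the Gibbs density in every codimension.

### 4.2 Circulation along the Valley

The drift need not be the gradient of any measure of flatness.

THEOREM 4.4: *For every $\lambda\ge4$ there is a function on $\mathbb R^3$ satisfying (A), with $\Gamma$ the unit circle, for which the continuously lifted angle $\phi(t)$ of the limit diffusion satisfies $\phi(t)/t\to\omega$ w.p.1, with a constant $\omega\ne0$. In particular, this diffusion is not reversible.*

PROOF: For $A=\operatorname{diag}(1,r)$ with $0<r\le1$, put $\Sigma(r)=\theta_1(r)+\theta_2(r)$. By Theorem 4.1, $\Sigma(1)>2-2/\lambda\ge3/2$.

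*Step 1 ($\Sigma$ is not constant).* Since $\theta_1<1$, it suffices to show that $\theta_2(r)\to1/2$ as $r\to0$. In the stationary model put $u=AY_0$. The mutations are ranked by

$$Q_{u,r}(z)=q(Y_0+z)-q(Y_0)=2u\cdot z+z_1^2+rz_2^2 .$$

Stationarity gives $0=E\min_iQ_{u,r}(z(i))\le-cE|u|+K$, uniformly in $r$. Hence the laws of $u$ are tight.

Let $\zeta(u,r)$ and $s(u,r)$ be the mean and the second moment of the second coordinate of the mutation selected by $Q_{u,r}$. Ties have probability zero, even at $r=0$. Both functions are therefore bounded and continuous on $\mathbb R^2\times[0,1]$.

The function $U$ in (2) is strictly decreasing on the range of $Q_{u,r}$. Pairing $z_2$ with $-z_2$ shows that $u_2\zeta(u,r)<0$ whenever $u_2\ne0$. Stationarity of $Y_{n,2}^2$ gives $E[Y_{0,2}\eta_{0,2}]=-v_2/2$, and so

$$E|u_2\zeta(u,r)|=rv_2/2\le r .$$

By tightness and continuity, $u_2\to0$ in probability as $r\to0$. When $u_2=r=0$, selection ignores the second coordinate, and $s(u,r)=1$. Thus $v_2=Es(u,r)\to1$, as required.

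*Step 2 (the objective).* In cylindrical coordinates $(R,\phi,x_3)$, define $f$ near the unit circle by

$$f=\tfrac12a(\phi)\big[(R-1)^2+r(\phi)x_3^2\big],$$

where $a>0$ and $0<r\le1$ are smooth and periodic. Extend $f$ by a positive constant elsewhere. The normal eigenvalues are $a$ and $ar$. The angle of the limit process is a Brownian motion with drift

$$b=-\tfrac12\big[\Sigma(r)(\log a)'+\theta_2(r)(\log r)'\big].$$

The second term integrates to zero over the circle. By Step 1, we can choose $r(\cdot)$ so that $\Sigma(r(\cdot))$ is not constant. We can then choose $a(\cdot)$ so that $\int_0^{2\pi}b\,d\phi\ne0$.

The positive invariant density $\varrho$ satisfies $b\varrho-\varrho'/2=j$ for a constant current $j$. Dividing by $\varrho$ and integrating gives $\int b=j\int\varrho^{-1}$, so $j\ne0$. By the ergodic theorem, $\phi(t)/t\to\int b\varrho=2\pi j$ w.p.1. □

## 5. Algorithms with Decreasing Step Size

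We now follow a single run. Suppose that

$$\sigma_n\downarrow0,\qquad\frac1{\sigma_{n+1}}-\frac1{\sigma_n}\to0. \tag{15}$$

This holds for $\sigma_n=a(n+1)^{-\gamma}$ with $0<\gamma<1$. Define

$$\Omega_\Gamma=\{\rho(x_n)\to0\},\qquad t_n=\sum_{j<n}\sigma_j^2,\qquad\mu_n=\frac1{t_n}\sum_{j<n}\sigma_j^2\delta_{x_j}.$$

Weighted occupation measures of this kind were used by Lamberton and Pagès (2002) for Euler schemes.

THEOREM 5.1: *Assume (A) and (15), and let $x_0$ be arbitrary.*

1. *On $\Omega_\Gamma$, $\rho(x_n)=O(\sigma_n\log n)$ w.p.1. If $\sigma_n\log n\to0$, then $P(\Omega_\Gamma)>0$.*
2. *If $\sum\sigma_n^2<\infty$, then w.p.1 on $\Omega_\Gamma$ the sequence $x_n$ converges to a point of $\Gamma$.*
3. *If $\sum\sigma_n^2=\infty$, then w.p.1 on $\Omega_\Gamma$ the measures $\mu_n$ converge weakly to $\mu$. In particular, every point of $\Gamma$ is a cluster point of $\{x_n\}$.*

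REMARK: Square summability is the classical gain condition assumed by Yin et al. (1995). Among schedules satisfying (15), it is exactly the condition under which a run attracted to $\Gamma$ settles at a point.

PROOF OF THEOREM 5.1: For each $\varepsilon>0$, all sufficiently late tails of $\{\sigma_n\}$ are $\varepsilon$-schedules. On $\Omega_\Gamma$, the iterates eventually remain in $\{\rho\le\delta\}$. By the Markov property and a countable union, we may therefore restart at a late deterministic time $n_1$ from a fixed point, define $\tau$ from that time, and prove the w.p.1 statements on $\{\tau=\infty\}$. Constants $K'$ may depend on the restart and on the block length.

*Part 1.* For large $R$, (4) gives $P(\tau\ge n,\ \rho(x_n)>R\sigma_n\log n)\le K'n^{-2}$. The Borel–Cantelli lemma proves the first assertion.

If $\sigma_n\log n\to0$, it follows that $\{\tau=\infty\}\subset\Omega_\Gamma$ up to a null set. The event $\{\rho(x_{n_1})\le\sigma_{n_1}\}$ has positive probability, because all the offspring may fall in that set. Given this event, (4) yields

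$$P(\tau<\infty)\le K\sum_{n>n_1}e^{-c/\sigma_n},$$

which is less than $1$ for large $n_1$.

*Part 2.* Let $\Psi$ be as in the proof of Theorem 3.3. The increments of $\Psi(x_{n\wedge\tau})$ have second moments at most $K\sigma_n^2$. By (4) and (8), their conditional means have $L^1$ norm at most $K'\sigma_n^2$. Thus $\Psi(x_{n\wedge\tau})$ is the sum of an $L^2$-bounded martingale and a series that converges absolutely w.p.1. On $\Omega_\Gamma$ we also have $x_n-\Psi(x_n)\to0$.

*Part 3.* Fix $g$ and $\gamma$, and take $N$ and $\varepsilon$ from Lemma 3.5. Relabel the restart time as $0$, and put

$$w_j=N\sigma_{jN}^2,\qquad s_J=\sum_{j<J}w_j.$$

By monotonicity, $|s_J-t_{JN}|\le N\sigma_0^2$. We shall use the following strong law. If martingale differences $d_j$ satisfy $Ed_j^2\le K'w_j$, then $\sum_{j<J}d_j=o(s_J)$ w.p.1. This follows from $\sum_jw_j/s_{j+1}^2<\infty$ and Kronecker's lemma.

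Put $\hat V_j=V_{jN}^{1/2}I_{\{\tau>jN\}}$. By (4), $E\hat V_j^2\le K'$. Applying Jensen's inequality to (3) and iterating $N$ times gives

$$E_{jN}\hat V_{j+1}\le\sqrt\kappa\,\hat V_j+K,$$

with $K$ independent of $N$. Apply the strong law to $w_j(\hat V_{j+1}-E_{jN}\hat V_{j+1})$. Since $w_j$ is nonincreasing,

$$\sum_{j<J}w_j\hat V_j\le w_0\hat V_0+\sum_{j<J}w_j\hat V_{j+1}\le\sqrt\kappa\sum_{j<J}w_j\hat V_j+Ks_J+o(s_J).$$

Consequently,

$$\limsup_J\frac1{s_J}\sum_{j<J}w_j\hat V_j\le K\quad\text{w.p.1}, \tag{16}$$

where $K$ depends on neither $N$ nor the restart.

Next, $E\Lambda_{jN}^2\le K'w_j$, so the strong law applies to $\Lambda_{jN}-E_{jN}\Lambda_{jN}$. On $\{\tau=\infty\}$, (11) gives $|E_{jN}\Lambda_{jN}|\le K\gamma w_j\hat V_j$. Together with (16), this shows that

$$\limsup_J\frac1{s_J}\Big|\sum_{j<J}\Lambda_{jN}\Big|\le K\gamma .$$

The $\psi$ terms telescope and are bounded, so $\limsup_n|\int\ell\,d\mu_n|\le K\gamma$. Finitely many initial generations do not affect this limit, because $t_n\to\infty$.

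Let $\gamma\to0$ along a sequence, and let $g$ range over a countable $C^2$-dense subset of $C^\infty(\Gamma)$. Then w.p.1 on $\Omega_\Gamma$, the measures $\mu_n$ are tight, and each weak limit is carried by $\Gamma$ and satisfies (7). It therefore equals $\mu$. The last assertion holds because $\mu$ has full support. □

## 6. Concluding Remarks

Near a compact nondegenerate manifold of minimizers, the $(1,\lambda)$ strategy with small deterministic mutation strength follows the diffusion (6). All the information about selection that survives in the limit is contained in the second moments of the selected step on a quadratic function.

Several questions remain. We have bounds for the weights but no closed form. We have proved circulation only for $\lambda\ge4$, and the cases $\lambda=2,3$ are undecided. Valleys with boundaries or singular points are not covered. Neither are adaptive mutation strengths, including the gradient-dependent rule of Yin et al. (1995). Identity (10) holds for any strength determined by the past, so the missing part there is the averaging of the joint process of normal displacement and step size.

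## Appendix: Monotonicity of the Radial Density

The lemma is a comparison of noncentral chi distributions. We give a direct proof and make no claim that it is new.

PROOF OF LEMMA 4.2: Let $\cos\omega$ be the first coordinate of a uniformly distributed unit vector in $\mathbb R^m$. Put $G(u)=Ee^{u\cos\omega}$ and $T=G'/G$. Polar coordinates and the divergence theorem give

$$F_s'(r)=c_mr^{m-1}e^{-(r^2+s^2)/2}G(rs),\qquad\partial_sF_s(r)=-F_s'(r)T(rs).$$

Along the curve $F_s(r)=t$ we therefore have $dr/ds=T(u)$, where $u=rs$. It follows that

$$\frac d{ds}\log\big(rF_s'(r)\big)=\frac{mT(u)-u(1-T(u)^2)}r .$$

The function $G$ solves $G''+(m-1)G'/u=G$. Hence $u(1-T^2)=uT'+(m-1)T$, and the derivative above equals

$$\frac{T-uT'}r=-\frac{u^2}r\Big(\frac Tu\Big)'.$$

It remains to show that $(T/u)'<0$ for $u>0$. Write $G(u)=\sum_{n\ge0}g_nu^{2n}$. The differential equation gives $(2n+2)(2n+m)g_{n+1}=g_n$, with $g_0=1$. Let $Z$ take the value $n$ with probability $g_nu^{2n}/G(u)$. Then

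$$\frac{T(u)}u=E\frac1{m+2Z},\qquad\Big(\frac Tu\Big)'=\frac2u\operatorname{Cov}\Big(Z,\frac1{m+2Z}\Big)<0 .$$

This proves the lemma. □
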